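# Controlled Markov chains with dependent randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ergodic control of a Markov chain with countable state space and compact action space when the action must be a function of the current state and the current value of a given stationary signal. If the one-dimensional laws of the signal have no atoms then, whatever its dependence across time and states, every ergodic occupation measure is attained exactly in steady state. For chains irreducible under all stationary randomized strategies, every such measure is therefore the barycentre of a *product* measure on the stable stationary strategies. If, in addition, the signal is ergodic and every state has a self-loop under all actions, the measure is attained along almost every sample path. Under Borkar's conditions for the problem with $m$ constraints, $m$ thresholds on the signal suffice for steady-state optimality. Finding thresholds is PPAD-hard when the signal is part of the input.

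**Keywords.** Controlled Markov chains; ergodic occupation measures; control under constraints; dependent randomization; random environment.

## 1. Introduction

Borkar (1990), extending Ross (1989), showed that an ergodic control problem with $m$ constraints on a countable state space has an optimal strategy randomized at no more than $m$ states, provided the costs penalize instability. In his formulation, a stationary randomized strategy draws a whole decision rule afresh at each time from a product measure. The draws are thus independent both across time and across states. We ask whether either kind of independence is needed.

Suppose that the dependence is dictated in advance. The controller reads a stationary signal, such as a correlated noise source or an oscillator, and can only compare it with thresholds that depend on the state. The usual thresholds are then wrong, because the chain becomes correlated with the signal. They can even make a stable system transient. We prove that they can be corrected exactly.

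- For every stationary signal with atomless one-dimensional laws, each ergodic occupation measure is attained in steady state (theorem 4.1). No irreducibility or blanket stability is required.
- For irreducible chains with self-loops, the measure is attained pathwise if the signal is also ergodic. A real-valued signal serves all such chains in this way only if it is ergodic and atomless (theorem 4.2).
- Under Borkar's conditions, $m$ thresholds suffice for $m$ constraints with any atomless signal (theorem 4.3).
- Finding thresholds is PPAD-hard, already for finite chains with positive transition probabilities, when a hidden Markov signal is part of the input (theorem 5.1).

Two extreme signals are of particular interest. One is constant in time and independent across states. For irreducible chains it shows that a Choquet representation of an ergodic occupation measure can be chosen to be a product measure. The other is an irrational rotation. It yields optimal strategies that are deterministic and quasi-periodic, with any prescribed irrational frequency.

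There are several known substitutes for independent randomization. Round-robin and time-sharing strategies use the history of the chain (Ross 1989; Altman & Shwartz 1991). Mixtures make one initial draw, correlated across states in a way the designer chooses. [See Feinberg & Rothblum (2012), Dufour & Prieto-Rumeau (2025) and López-Caro *et al* (2026) for total costs.] Independent initial draws are classical when no state can be revisited (Kuhn 1953). Van der Laan (2011) studies open-loop sequences of given decision rules.

Related questions occur in simulation and coding. Chentsov (1967) identified complete uniform distribution as the property a driving sequence needs if the usual thresholds are to work. Murray & Elliott (2012) accommodate dependent streams by enlarging the state. Kieffer (1980) and Alpern & Prasad (1989) code a stationary process into one with prescribed marginals, using measurable functions of its whole path. Here the dependence is prescribed, the controller has no memory, and the transition noise is outside its control. We have not found this question treated before.

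The problem is formulated in §2, and §3 contains the lemmas. The existence theorems are proved in §4. Computation and non-uniqueness are treated in §5.

## 2. Notation and problem description

Let $S$ be a finite or countable state space and $D$ a compact metric action space. The transition probabilities $p(i,j,u)$ are continuous in $u$. Put $L=D^S$ and $P_\xi=[[p(i,j,\xi(i))]]$ for $\xi\in L$. We write $P(Y)$ for the probability measures on $Y$ and treat elements of $P(S)$ as row vectors.

Given a product measure $\Phi=\prod\phi_i$ on $L$, the stationary randomized strategy (SRS) $\gamma[\Phi]$ uses i.i.d. decision rules with law $\Phi$. Its transition matrix is $P[\Phi]=[[\int p(i,j,u)\phi_i(du)]]$. The stationary strategy (SS) $\gamma\{\xi\}$ always uses $\xi$. Let $G$ be the set of $\mu\in P(S\times D)$ such that

$$\mu(\{j\}\times D)=\int p(\cdot,j,\cdot)\,d\mu,\qquad j\in S.\tag{1}$$

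These are the ergodic occupation measures. We always write $\mu(\{i\}\times du)=\pi(i)\phi_i(du)$, taking $\phi_i$ to be a Dirac measure if $\pi(i)=0$. Then (1) reads $\pi P[\Phi]=\pi$. The following assumption is made only where stated.

**(A)** $P[\Phi]$ is irreducible for every $\Phi$.

Under (A), a strategy is called stable if its chain is positive recurrent. The element of $G$ belonging to a stable SS is denoted by $\hat\pi\{\xi\}$.

For the constrained problem, let $k_0,\dots,k_m\ge0$ be continuous on $S\times D$ and let $\alpha_1,\dots,\alpha_m>0$. Put

$$H=\Big\{\mu\in G:\int k_l\,d\mu\le\alpha_l,\ 1\le l\le m\Big\},\qquad \alpha_0=\inf_H\int k_0\,d\mu .$$

Borkar's conditions are as follows.

**(B)** (A) holds, $H\neq\emptyset$, $\alpha_0<\infty$, and $\liminf_{j\to\infty}\inf_u k_l(j,u)>\alpha_l$ for $0\le l\le m$. Moreover, changing finitely many factors of $\Phi$ preserves stability.

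Beyond (A), we use (B) only through theorem 3.1 of Borkar (1990): *under (B), the infimum $\alpha_0$ is attained at an extreme point of $H$.*

In order to speak of thresholds, we take $D$ to be a compact subset of $\mathbb R$. This loses nothing. Any compact metric space is a continuous image of the Cantor set, and measures lift through a Borel right inverse. The results for general $D$ follow by composing our rules with this map.

A *signal* is a stationary process $U=(U_n)_{n\in\mathbb Z}$ with $U_n=(U_n(i))_{i\in S}\in\mathbb R^S$. We realize it on its path space $(\Omega,Q)$, with shift $T$. It is *atomless* if no $U_0(i)$ has an atom. The case of a single real process, $U_n(i)=V_n$ for all $i$, is included.

A *rule* is a family $f=(f_i)$ of nondecreasing maps $f_i:\mathbb R\to D$. When $f_i$ has finite range, its jump points are its *thresholds*. The rule generates the control strategy $Z_n(i)=f_i(U_n(i))$, and the chain obeys

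$$\Pr(X_{n+1}=j\mid U,\ X_t,\ t\le n)=p(X_n,j,Z_n(X_n)).$$

This is a Markov chain in a random environment (Cogburn 1984). A *steady state* for $f$ is a measurable $q:\Omega\to P(S)$ with

$$q\circ T=qP_{Z_0}\quad\text{a.s.}\tag{2}$$

If $X_0$ has conditional law $q$ given $U$, then $(T^nU,X_n)$ is stationary. The law of $(X_n,Z_n(X_n))$ is then

$$\mu_{f,q}(\{i\}\times B)=E[q(i);\,Z_0(i)\in B].\tag{3}$$

We say that $f$ is *calibrated* for $\mu$ if $\mu_{f,q}=\mu$ for some steady state $q$. Our problem is to find a calibrated rule for a given signal and a given $\mu\in G$.

Giving $Z_0(i)$ the law $\phi_i$ does not work, as an example of the type studied by Solomon (1975) shows. On $\{0,1,\dots\}$, let the chain step up with probability $u\in\{0.25,0.99\}$ and otherwise step down, or stay if it is at 0. Let every $\phi_i$ give these actions the weights $0.7$ and $0.3$. The mean of $u$ is $0.472$, so $\gamma[\Phi]$ is stable. But the mean of $\log(u/(1-u))$ is positive. If a decision rule is drawn from $\Phi$ once and kept, the chain is almost surely transient.

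## 3. Preliminaries

The first lemma is the averaging idea behind the auxiliary chain of Kalikow (1981). Our main theorem is its converse.

*Lemma 3.1.* For every rule $f$ and steady state $q$, $\mu_{f,q}\in G$. Under (A), $E\,q(i)>0$ for all $i$.

*Proof.* Taking expectations in (2) gives (1). Under (A), $Eq$ is then an invariant probability vector of an irreducible matrix. QED

Next we solve the problem for a chain that is restarted at rate $\varepsilon$. The restart law is $\pi$ itself, so that $\mu$ remains an ergodic occupation measure for every $\varepsilon$.

*Lemma 3.2.* Suppose that every $U_0(i)$ is uniform on $[0,1]$. Let $\mu\in G$ and $0<\varepsilon<1$. There are a rule $f$, with $f_i$ taking values in $\operatorname{supp}\phi_i$, and a $P(S)$-valued function $q$ of $(U_n)_{n<0}$ such that

$$q\circ T=\varepsilon\pi+(1-\varepsilon)qP_{Z_0},\tag{4}$$

$$E[q(i);\,Z_0(i)\in B]=\mu(\{i\}\times B)\quad\text{for all }i\text{ and Borel }B.\tag{5}$$

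*Proof.* Let $g_i:[0,1]\to\operatorname{supp}\phi_i$ be a nondecreasing quantile function of $\phi_i$. For $\pi(i)>0$, let $K_i$ be the set of functions $F$ on $[0,1]$ with $F(0)=0$, $F(1)=1$ and

$$\varepsilon\pi(i)\le\frac{F(t)-F(s)}{t-s}\le\frac1{\varepsilon\pi(i)},\qquad s<t .$$

The product $K$ of these sets is a nonempty compact convex subset of a product of copies of $C[0,1]$.

Given $F=(F_i)\in K$, put $f_i=g_i\circ F_i$. If $\pi(i)=0$, let $f_i$ be the constant $g_i$. Define

$$q=\varepsilon\sum_{n\ge0}(1-\varepsilon)^n\,\pi P_{Z_{-n}}\cdots P_{Z_{-1}},$$

where the product is empty for $n=0$. Then (4) holds and $\varepsilon\pi(i)\le q(i)\le1$. Hence

$$\tilde F_i(t)=E[q(i);\,U_0(i)\le t]\,/\,E\,q(i)$$

defines an element $\tilde F$ of $K$. Its component $\tilde F_i$ is the distribution function of the signal as seen during visits to $i$.

The map $F\mapsto\tilde F$ is continuous. To see this, let $F^k\to F$. Since $g_i$ has countably many discontinuities and $F_i$ is strictly increasing, $f_i^k\to f_i$ outside a countable set. Thus, almost surely, $P_{Z_n^k}\to P_{Z_n}$ entrywise for all $n$. By Scheffé's theorem the rows converge in $\ell^1$. It follows that $q^k\to q$ in $\ell^1$ almost surely, and so $\tilde F_i^k\to\tilde F_i$ uniformly.

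The Schauder–Tychonoff theorem now gives an $F$ with $\tilde F=F$. For $\pi(i)>0$, the variable $U_0(i)$ has the continuous distribution function $F_i$ under the probability $q(i)\,dQ/Eq(i)$. Under this probability $F_i(U_0(i))$ is uniform, so $Z_0(i)$ has law $\phi_i$. With $\pi'=Eq$ we obtain

$$E[q(i);\,Z_0(i)\in B]=\pi'(i)\phi_i(B).$$

This also holds when $\pi(i)=0$, since $f_i$ is then constant. Taking expectations in (4),

$$\pi'=\varepsilon\pi+(1-\varepsilon)\pi'P[\Phi].$$

The vector $\pi$ solves the same equation, whose right side is a strict contraction of $\ell^1$ in the unknown. Hence $\pi'=\pi$, proving (5). QED

Say that $i$ lies on a *sure cycle of length $d$* if there are states $i=i_0,i_1,\dots,i_d=i$ with $p(i_{l-1},i_l,u)>0$ for all $u\in D$ and $1\le l\le d$. For $d=1$ we say that $i$ has a *self-loop*.

*Lemma 3.3.* Assume (A). Suppose that $i$ lies on a sure cycle of length $d$ and that $T^d$ is ergodic. Let $f$ be calibrated for $\mu$ and let $X_0=i$. Then for every Borel $k\in L^1(\mu)$, almost surely,

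$$\frac1n\sum_{t<n}k(X_t,Z_t(X_t))\to\int k\,d\mu,\qquad 
\frac1n\sum_{t<n}E[k(X_t,Z_t(X_t))\mid U]\to\int k\,d\mu .\tag{6}$$

*Proof.* Let $q'$ be any steady state for $f$ and put $A=\{q'(i)>0\}$. By lemma 3.1, $Q(A)>0$. Applying (2) along the cycle gives $A\subset T^{-d}A$ up to a null set. Therefore

$$q'(i)>0\quad\text{a.s.}\tag{7}$$

Choose $q$ with $\mu_{f,q}=\mu$. The law $\nu(d\omega\times\{j\})=Q(d\omega)q(\omega)(j)$ is invariant for the Markov chain $(T^nU,X_n)$. If it were not ergodic, it would be a proper convex combination of two mutually singular invariant laws. Their $\Omega$-marginals are $T$-invariant and absolutely continuous with respect to $Q$, hence equal to $Q$. Both laws therefore come from steady states, and (7) contradicts their singularity.

Thus $\nu$ is ergodic. Birkhoff's theorem gives the first limit in (6) from $\nu$-almost every initial point. By (7), this includes $(\omega,i)$ for $Q$-almost every $\omega$.

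For bounded $k$, the second limit follows by bounded convergence. In general, (2) gives

$$\Pr(X_t=j\mid U,\ X_0=i)\le (q\circ T^t)(j)/q(i).$$

Put $k^R=|k|I\{|k|>R\}$. By Birkhoff's theorem on $\Omega$, the second average in (6), formed with $k^R$, has upper limit at most $\int k^R d\mu/q(i)$. Let $R\to\infty$. QED

The last lemma is the count in theorem 4.1 of Borkar (1990), where the printed $\sum r_i$ should read $\sum(r_i-1)$. We include a short proof of the form we need.

*Lemma 3.4.* Under (A), every extreme point $\mu$ of $H$ satisfies $\sum_i(|\operatorname{supp}\phi_i|-1)\le m$.

*Proof.* Suppose not. Choose $m+1$ pairs $(i,B)$ so that, for each $i$, the chosen sets $B$ are disjoint, have positive $\phi_i$-measure, and have total measure less than one.

The measure $\mu$ is the normalized expected state–action count in an excursion from $i$. Conditioning the first action of the excursion to lie in $B$ gives $\mu^{i,B}\in G$, bounded by a multiple of $\mu$. Its conditional action laws are $\phi_i(\cdot\mid B)$ at $i$ and $\phi_j$ at $j\ne i$.

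Consider the linear map $\delta\mapsto\delta(\{j\}\times\cdot)-\delta(\{j\}\times D)\phi_j$. It sends $\mu^{i,B}-\mu$ to zero if $j\neq i$, and to a positive multiple of $\phi_i(\cdot\mid B)-\phi_i$ if $j=i$. Hence the $m+1$ differences $\mu^{i,B}-\mu$ are linearly independent. Some nonzero combination $\delta$ of them annihilates $k_1,\dots,k_m$. Then $\mu\pm\eta\delta\in H$ for small $\eta>0$, a contradiction. QED

## 4. Proof of the main results

**Theorem 4.1** *Let $U$ be any atomless signal. For every $\mu\in G$ there is a rule calibrated for $\mu$. Each $f_i$ may be taken with values in $\operatorname{supp}\phi_i$, and the steady state may be taken to depend only on $(U_n)_{n<0}$.*

Together with lemma 3.1, this says that the set of attainable occupation measures is exactly $G$ for every atomless signal.

*Proof.* Composing each coordinate with its continuous distribution function, we may assume that every $U_0(i)$ is uniform on $[0,1]$. Let $f^\varepsilon,q^\varepsilon$ be given by lemma 3.2. Helly's theorem, weak compactness and a diagonal argument give a sequence $\varepsilon\to0$ along which, for every $i$,

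$$f_i^\varepsilon\to f_i\ \text{ pointwise},\qquad q^\varepsilon(i)\to q(i)\ \text{ weakly in }L^2(Q).$$

Each $f_i$ is nondecreasing with values in $\operatorname{supp}\phi_i$, and $q$ is measurable with respect to $(U_n)_{n<0}$.

Clearly $q(i)\ge0$ and $\sum_iq(i)\le1$. By (5), $Eq^\varepsilon(i)=\pi(i)$ for every $\varepsilon$, so $Eq(i)=\pi(i)$. Consequently $\sum_iq(i)=1$ almost surely, and no mass escapes to infinity.

Let $h$ be bounded and measurable on $\Omega$, and let $\psi\in C(D)$. Then $h\psi(Z_0^\varepsilon(i))$ converges strongly in $L^2(Q)$, whence

$$E[h\,q^\varepsilon(i)\,\psi(Z_0^\varepsilon(i))]\to E[h\,q(i)\,\psi(Z_0(i))].\tag{8}$$

Take $\psi=p(i,j,\cdot)$. The left side is bounded in absolute value by $\|h\|_\infty\pi(i)$, so (8) may be summed over $i$. Passing to the limit in (4) gives

$$E[h\,(q\circ T)(j)]=E[h\,(qP_{Z_0})(j)].$$

As $h$ and $j$ are arbitrary, $q$ is a steady state. Finally, (5) and (8) with $h=1$ give $\mu_{f,q}=\mu$. QED

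COROLLARY 4.1

*Assume (A). For every $\mu\in G$ there is a product measure $\Psi=\prod\psi_i$ on $L$, with $\operatorname{supp}\psi_i\subset\operatorname{supp}\phi_i$, such that $\gamma\{\xi\}$ is stable for $\Psi$-almost every $\xi$ and*

$$\mu=\int\hat\pi\{\xi\}\,\Psi(d\xi).$$

*Proof.* Take $U_n=U_0$ for all $n$, with independent uniform coordinates, and let $\Psi$ be the law of $Z_0$. Now $T$ is almost surely the identity, so (2) says that $q$ is an invariant probability vector of $P_{Z_0}$. Thus $\gamma\{Z_0\}$ is almost surely stable, and (3) is the stated formula. QED

We turn to a fixed initial state and individual sample paths.

**Theorem 4.2** *(a) Assume (A) and let $U$ be ergodic and atomless. For every $\mu\in G$ there is a rule under which (6) holds from every initial state that has a self-loop. More generally, (6) holds from every state on a sure cycle of a length $d$ for which $T^d$ is ergodic.*

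*(b) Conversely, let $V$ be a real stationary process, used as the signal at all states. Suppose that for every finite model with $D=\{0,1\}$ satisfying (A) and having self-loops at all states, and for every $\mu\in G$, some rule gives (6) from some initial state. Then $V$ is ergodic and atomless.*

*Proof.* Part (a) follows from theorem 4.1 and lemma 3.3.

For (b), consider first the model with one state. It shows that the probabilities of the upper half-lines under the law of $V_0$ take every value in $(0,1)$. So $V_0$ has no atoms. We may assume that it is uniform on $[0,1]$, and that a rule chooses action 1 at state $s$ when $V_n>\theta_s$, where $\theta_s\in[0,1]$.

Fix $d\ge1$, $c_0,\dots,c_{d-1}\in(0,1)$ and $0<\varepsilon<1/2$. Take the states $(l,b)$, with level $0\le l\le d$ and flag $b\in\{0,1\}$, omitting $(0,0)$. At each step the chain stays put with probability $\varepsilon$. Otherwise it moves as follows.

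- From level $d$ it goes to $(0,1)$.
- From $(l,b)$ with $l<d$, under action $u$, it goes to level $l+1$. The new flag is $bu$, reversed with probability $\varepsilon$.

This model satisfies (A) and has self-loops everywhere.

The level is an irreducible aperiodic chain, independent of $V$, with uniform invariant law. For any $\theta$ we obtain a stationary chain $X^\theta$ by taking the stationary level process and computing the flag from the last visit to level 0. Let $\mu^\theta\in G$ be its occupation measure. A chain with any initial state can be coupled to agree eventually with $X^\theta$: couple the levels and wait for level 0.

Let $\mu$ be the measure $\mu^\theta$ for thresholds equal to $c_l$ at each level $l<d$. Now let $\theta$ be the rule that the hypothesis supplies for this $\mu$. By the coupling, the frequencies of $X^\theta$ converge almost surely to $\mu$. In particular $\mu^\theta=\mu$.

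For $s$ at level $l$, the probability $\Pr(X_0^\theta=s\mid V)$ depends only on thresholds at lower levels, and it is at least $\varepsilon/(d+1)$. Hence $\mu^\theta(s,1)$ is strictly decreasing in $\theta_s$. Induction on $l$ gives $\theta_s=c_l$ for all $l<d$.

Put $I_n=I\{V_{n-d+l}>c_l,\ 0\le l<d\}$. Given that the level at time $n$ is $d$, the last $d$ steps contain no pause or reversal with probability $(1-\varepsilon)^{2d}$. In that case the flag equals $I_n$. Therefore

$$\big|(d+1)\Pr(X^\theta_n=(d,1)\mid V)-I_n\big|\le2d\varepsilon .$$

Average over $n$, and let $\mathcal I$ be the invariant $\sigma$-field of $V$. It follows that $Q(V_l>c_l,\ 0\le l<d\mid\mathcal I)$ is almost surely within $2d\varepsilon$ of a constant. Since $\varepsilon$ is arbitrary, it is almost surely constant. This holds for all $d$ and $c_l$, so $V$ is ergodic. QED

**Theorem 4.3** *Assume (B) and let $U$ be any atomless signal. There is a rule with at most $m$ thresholds in all, constant at every state without a threshold, that is calibrated for an optimal element of $H$. If $X_0$ lies on a sure cycle of length $d$ and $T^d$ is ergodic, then the long-run averages of $k_1,\dots,k_m$ meet the constraints and that of $k_0$ equals $\alpha_0$, almost surely in both senses of (6).*

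*Proof.* Choose an optimal extreme point $\mu$ of $H$ and apply theorem 4.1. A nondecreasing map into $\operatorname{supp}\phi_i$ has at most $|\operatorname{supp}\phi_i|-1$ jumps. Lemma 3.4 bounds the total, and lemma 3.3 gives the rest. QED

COROLLARY 4.2

*Assume (B) and let $\rho$ be any irrational number. There are step functions $f_i:[0,1)\to D$, with at most $m$ jumps in all, such that for almost every $x$ the deterministic strategy*

$$Z_n(i)=f_i(x+n\rho \bmod 1)$$

*meets the constraints and has cost $\alpha_0$, pathwise and in expectation, from every initial state on a sure cycle.*

*Proof.* Take $x$ uniform on $[0,1)$. Every power of an irrational rotation is ergodic, so theorem 4.3 applies. QED

*Remarks.* (i) In theorem 4.2(a), ergodicity of $T^d$ cannot be replaced by that of $T$. Let two states alternate regardless of the action. Let the signal alternate, with a random phase, between independent uniform draws from $(0,\frac12)$ and $(\frac12,1)$. From a fixed initial state, no threshold gives the two actions equal frequencies at that state for both phases.

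(ii) Countability of $S$ matters. If the state is the entire past sequence of binary actions, the ergodic occupation measures are the stationary laws of that sequence. Fair coin tossing is extreme among these and is not produced by an SS. It therefore cannot be attained with a signal constant in time.

## 5. Finding the thresholds

For i.i.d. signals the thresholds can be read off from $\mu$. In general, finding them is as hard as finding a Nash equilibrium.

Consider a polymatrix game in which players $1,\dots,N-1$ each have the actions $\pm1$. Describe a mixed profile by its vector of mean actions $x\in[-1,1]^{N-1}$. The gain to player $j$ from playing $-1$ rather than $+1$ is an affine function $(Mx+b)_j$. Call $x$ a *$\delta$-equilibrium* if, for every $j$,

$$(Mx+b)_j>\delta\ \Rightarrow\ x_j=-1,\qquad (Mx+b)_j<-\delta\ \Rightarrow\ x_j=1.\tag{9}$$

For $\delta=0$ these are the Nash equilibria. Rubinstein (2018, theorem 1) proved that finding an approximate equilibrium of a two-action polymatrix game of degree 3 is PPAD-complete for some constant accuracy. After rescaling, it follows that solving (9) is PPAD-hard for some constant $\delta>0$, with the entries of $M$ and $b$ rational and in $[-1,1]$.

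We use one control model for each $N\ge2$. Let $S=\mathbb Z_N$, $D=\{-1,1\}$ and $\beta=1-1/(8N^2)$. With probability $\beta$, the chain stays at $j$ under action $1$ and moves to $j+1$ under action $-1$. With probability $1-\beta$, it jumps to a uniformly chosen state. The uniform law $\mu$ on $S\times D$ belongs to $G$.

For $z\in[-\infty,\infty]^N$, consider the rule that chooses action $1$ at $j$ when $U_n(j)+z_j>0$. Iterating (2) shows that its steady state is unique and is a function of $(Z_n)_{n<0}$. Let $\mu_z$ be its occupation measure. Let $x_j$ be the point of $[-1,1]$ nearest to $z_j$, and put $x(z)=(x_1,\dots,x_{N-1})$.

**Theorem 5.1** *Given rational $M,b$ with entries in $[-1,1]$, one can construct in polynomial time an ergodic atomless signal, driven by a hidden Markov chain with $O(N^3)$ states, such that:*

*(a) the set $\{x(z):\mu_z=\mu\}$ is exactly the set of $0$-equilibria;*

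*(b) if $\|\mu_z-\mu\|_1\le\varepsilon<1/(4N)$, then $x(z)$ is a $576N^9\varepsilon$-equilibrium.*

*Consequently it is PPAD-hard, given such a signal, to find thresholds with $\|\mu_z-\mu\|_1\le N^{-10}$.*

*Proof. Step 1: the signal.* We use three kinds of signal value:

- a *probe* is uniform on $[-1,1]$;
- a *free* value is uniform on $[-2,-1]\cup[1,2]$;
- a value *of type $a$*, for $a\in[-1,1]$, is uniform on $[2,3]$ with probability $(1+a)/2$ and uniform on $[-3,-2]$ otherwise.

If $|z_j|\le2$, the mean actions they produce at $j$ are $x_j$, $y_j:=z_j-x_j$ and $a$, respectively.

At each time, independently with probability $1-\beta$, a new *script* is drawn and starts at age 0. Otherwise the current script continues. Given the scripts and their starting times, all the $U_n(j)$ are independent. The scripts are as follows.

- $F$: all values are free at all ages.
- $E_{ij}$, for $1\le i<N$ and $j\in\mathbb Z_N$: let $d\in\{0,\dots,N-1\}$ satisfy $d\equiv j-i$. At age 0 there is a probe at $i$ and type 0 elsewhere. All values have type $-1$ at ages $1,\dots,d$, and type $1$ afterwards.
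- $C_j^\pm$, for $1\le j<N$: the value at $j$ at age 0 has type $\pm1$. All other values have type 0.

The script and its age, truncated at $N$, form the hidden chain. The signal is a factor of an i.i.d. process and hence ergodic. The script probabilities will be chosen so that $F$ has probability at least $1-1/(4N)$.

*Step 2: the imbalance of the actions.* Suppose that $\|\mu_z-\mu\|_1\le\varepsilon<1/(4N)$. If $|z_j|\ge2$, one action is never used at $j$ during $F$. That state–action pair then has mass at most $1/(4N)$, whereas $\mu$ gives it $1/(2N)$. Hence $|z_j|<2$ for all $j$.

Put $\Delta_j=\mu_z(j,1)-\mu_z(j,-1)=E[Z_0(j);X_0=j]$, so that $|\Delta_j|\le\varepsilon$. We split this expectation according to the current script and its age. The age equals $t$ with probability $(1-\beta)\beta^t$.

Script $F$ contributes $\lambda_jy_j$ to $\Delta_j$, where $\lambda_j=\Pr(X_0=j,\text{ the script is }F)>0$.

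The state at time $n$ is independent of the restart decisions and script draws from time $n$ on. So, at the start of a script, the state has the $S$-marginal of $\mu_z$. Replacing this law by the uniform one changes the total contribution of the other scripts to $\Delta_j$ by at most $\varepsilon$. We compute with the uniform law, writing $e_j$ for the unit vectors and $\mathbf 1$ for their sum.

Per unit of its probability, $C_j^\pm$ contributes $\pm(1-\beta)e_j/N$ to the vector $\Delta$. Under $E_{ij}$, the law of the state at age $t\ge1$ is

$$\frac{\mathbf 1}N+\frac{\beta^tx_i}{2N}(e_s-e_{s+1}),\qquad s=i+\min(t-1,d).$$

Per unit of its probability, $E_{ij}$ therefore contributes $(1-\beta)(x_ic_{ij}+a_{ij}\mathbf 1)/N$, where

$$a_{ij}=-\sum_{t=1}^d\beta^t+\sum_{t>d}\beta^t,\qquad |a_{ij}|\le8N^2,$$

$$c_{ij}=e_i-\frac12\sum_{t=1}^d\beta^{2t}(e_{i+t-1}-e_{i+t})+\frac{\beta^{2d+2}}{2(1-\beta^2)}(e_j-e_{j+1}).$$

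*Step 3: the script probabilities.* The first two terms of $c_{ij}$ have total $\ell^1$-norm at most $N$. The coefficient of the last is at least $2N^2-N/2$.

Let $h\in\mathbb R^N$ with $h_0=0$. Going round the ring from a maximum of $h$ to a minimum, we find a $j$ with $h_j-h_{j+1}\ge\|h\|_\infty/N$. For this $j$,

$$h\cdot c_{ij}\ge(N-\tfrac12)\|h\|_\infty\ge\|h\|_\infty .$$

Delete coordinate 0 from now on. By separation, for each $i$ the convex hull of $\{c_{ij}:j\in\mathbb Z_N\}$ contains the $\ell^1$ unit ball. Linear programming thus gives rational $w_{ij}\ge0$, with $\sum_jw_{ij}\le N-1$, such that $\sum_jw_{ij}c_{ij}$ is the $i$th column of $M$.

Let $w_j^\pm$ be the positive and negative parts of $b_j-\sum_{i,l}w_{il}a_{il}$. All these weights together sum to at most $9N^5$. Give $E_{ij}$ and $C_j^\pm$ the probabilities $w_{ij}/(36N^6)$ and $w_j^\pm/(36N^6)$, and give $F$ the remainder. Step 2 now yields

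$$\Big|\lambda_jy_j+\frac{(Mx+b)_j}{288N^9}\Big|\le2\varepsilon,\qquad1\le j<N.\tag{10}$$

Since $y_j<0$ forces $x_j=-1$ and $y_j>0$ forces $x_j=1$, this proves (b). With $\varepsilon=0$ it proves one inclusion in (a).

*Step 4: every equilibrium occurs.* Let $x$ be a $0$-equilibrium. Modify the signal by replacing each probe at $i$ with a value of type $x_i$. By theorem 4.1, the modified signal has a calibrated $z'$. Let $y'$ be defined from $z'$ as above.

The same computation gives (10) with $\varepsilon=0$, with $y'$ in place of $y$, and with the given $x$. By (9), $y_j'>0$ implies $x_j=1$ and $y_j'<0$ implies $x_j=-1$. Put $z_0=z_0'$ and $z_j=x_j+y_j'$ for $j\ge1$. Then $x(z)=x$. Moreover, $\{Z_n\}$ has the same law under $z$ with the original signal as under $z'$ with the modified one. Hence $\mu_z=\mu$, proving (a).

Finally, $\varepsilon=N^{-10}$ in (b) gives a $576/N$-equilibrium. For large $N$ this is within Rubinstein's constant. QED

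The signal in theorem 5.1 depends on the game, and we make no hardness claim for the particular signals of corollaries 4.1 and 4.2. Uniqueness, however, already fails in corollary 4.1.

*Example 5.1.* There is a finite two-action model with positive transition probabilities in which some $\mu\in G$ is the barycentre of three different product measures.

*Proof.* Let $\Gamma=\langle\sigma,\tau\mid\sigma^2=\tau^4=e\rangle$. Action 1 moves $g$ to $g\sigma$, and action 0 moves $g$ to $g\tau\sigma$. Fix the actions independently at all $g$, choosing 1 with probability $r$, and start at $e$.

A nonempty action word containing neither $11$ nor $0101010$ represents a nontrivial element. Indeed, each block $01$ reduces to $\tau$, and the resulting word is reduced, with all powers of $\tau$ at most three. Until one of these two patterns is completed, the walk is therefore self-avoiding and its actions are i.i.d.

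The pattern $11$ traps the walk in a two-cycle using only action 1. For the other pattern to come first, two successive gaps between 1's must have length one before any gap has length zero. This has probability at most $\sum_{j\ge0}(1-r)^jr^2=r$. Thus for $r=2^{-11}$ there is an $R\ge8$ such that the walk is trapped by $11$ within $R$ steps with probability greater than $1-2^{-10}$.

For $r=\frac12$, the walk follows the eight-cycle $01010101$ for ever with probability $2^{-8}$. The expected long-run frequency of action 1 is then at most $1-2^{-9}$.

Since $\Gamma$ is residually finite, it has a finite quotient $S$ that is injective on the elements reachable in $R$ steps. Both estimates persist on $S$. Add a jump to a uniformly chosen state with probability $\varepsilon$. By translation invariance, the barycentre of the Bernoulli($r$) product measure is the uniform law on $S$ times a Bernoulli law, with parameter $h_\varepsilon(r)$, say.

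The function $h_\varepsilon$ is continuous, with $h_\varepsilon(0)=0$ and $h_\varepsilon(1)=1$. As $\varepsilon\to0$, $h_\varepsilon(r)$ tends to the expected long-run frequency of action 1 without jumps. Hence $h_\varepsilon(2^{-11})>h_\varepsilon(\frac12)$ for small $\varepsilon$, and $h_\varepsilon$ takes some value at three points. QED
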